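# Rebalancing Subspace Portfolios in a Large Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace mean-variance portfolios invest in the $d$ leading principal components of the sample covariance matrix. Their Sharpe ratio is insensitive to a moderate overstatement of $d$, and they are regarded as cheap to rebalance. We ask whether their turnover is equally insensitive to $d$, and show that it is not. We consider i.i.d. Gaussian returns from an approximate $K$-factor model with a regular idiosyncratic spectrum, $N$ assets, and a rolling window of length $T$, where $N/T\to c\in(0,\infty)\setminus\{1\}$. One-period turnover is $O_p(1/T)$ when $d=K$. It equals $\{(d-K)/T\}^{1/3}$, up to a factor $T^{o(1)}$, when $1\le d-K\le T^{1-\delta}$ for a fixed $\delta>0$. It is asymptotic to an explicit constant times $\sqrt{\log T}$ when $d/\min(N,T)$ tends to a limit in $(0,1)$. For $c<1$ the sample mean-variance portfolio, which is the case $d=N$, has bounded turnover, so a subspace portfolio can trade infinitely more than the portfolio it is meant to stabilize. A spectral taper of fixed width removes the divergence.

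Keywords: Approximate factor model, mean-variance analysis, orthogonality catastrophe, principal components, rolling window, turnover. (*JEL* C58, G11)

## 1 Introduction

Estimated versions of the Markowitz (1952) portfolio have two well-known defects in a large market: they earn low Sharpe ratios, and they trade heavily. See, e.g., DeMiguel, Garlappi and Uppal (2009) and Hautsch and Voigt (2019). Chen and Yuan (2016) proposed to address both by optimizing only over the $d$ leading eigenvectors of the sample covariance matrix. Their theory concerns the Sharpe ratio when $d$ equals the number $K$ of factors. Their experiments add two observations. The Sharpe ratio remains good over a wide range of $d$, and monthly turnover is far below that of the sample mean-variance portfolio.

Together these observations invite a generous choice of $d$, since an omitted factor is costly and a superfluous one appears not to be. Overstating the number of factors is known to be harmless in some other problems (Moon and Weidner, 2015), and Liao, Tong, Wang and Xiu (2026) have recently developed a theory of principal components for this situation. What it does to trading does not seem to have been examined. How does the turnover of a subspace portfolio depend on the dimension of the subspace?

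We answer this question for i.i.d. Gaussian returns from an approximate factor model, with $N/T\to c\in(0,\infty)\setminus\{1\}$. Pricing errors and cross-sectional dependence are allowed, subject to a regularity condition on the idiosyncratic spectrum.

| Dimension | One-period turnover |
|---|---|
| $d=K$ | $O_p(T^{-1})$ |
| $1\le d-K\le T^{1-\delta}$ | $\{(d-K)/T\}^{1/3}\,T^{o_p(1)}$ |
| $d/\min(N,T)\to\rho\in(0,1)$ | $(1+o_p(1))\,C_d\sqrt{\log T}$, with $C_d\asymp1$ explicit |
| $d=N$ and $c<1$ | $O_p(1)$ |

A single superfluous component thus multiplies turnover by at least $T^{2/3-o(1)}$, and turnover is not monotone in $d$. The Sharpe ratio gives no warning of this. All dimensions $K\le d=o(T)$ produce asymptotically the same returns, while their turnover ranges from vanishing to divergent.

The logarithm is a manifestation of the orthogonality catastrophe of Anderson (1967): a finite-rank perturbation can move a spectral projection by a logarithmically divergent amount when the cut lies inside a dense spectrum. For Schrödinger operators there are rigorous results by Gebert, Küttler and Müller (2014) and Frank and Pushnitski (2015), among others. For random matrices the effect has been studied by perturbative and numerical methods. See Vallejos, Lewenkopf and Gefen (2002), Hentschel, Ullmo and Baranger (2005), and especially Allez and Bouchaud (2012), who also consider financial covariance matrices and observe that a margin around the cut removes the divergence. Wang (2023) studies the sensitivity of the top principal component to resampling.

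These works measure overlaps of eigenvectors or subspaces. Turnover is instead the $\ell_1$ norm of the change in one particular vector. To find its constant we must determine how trades are distributed across assets. We must also control the alignment of the sample mean with individual eigenvectors without the factors $T^\epsilon$ that local laws lose.

Section 2 defines turnover, and Section 3 states the main results. Section 4 discusses a special case and a remedy, and Section 5 concludes. Proofs are in the appendices.

## 2 Turnover of Subspace Portfolios

Let $\mathbf r_1,\dots,\mathbf r_{T+1}\in\mathbb R^N$ be excess returns with mean $E$ and covariance $\Sigma$. A portfolio $\mathbf w$ has Sharpe ratio $s(\mathbf w)=\mathbf w^{\mathsf T}E/(\mathbf w^{\mathsf T}\Sigma\mathbf w)^{1/2}$. This is maximized by $\mathbf w_{\rm mv}=\gamma^{-1}\Sigma^{-1}E$, where the risk aversion $\gamma>0$ is fixed.

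Let $\widehat E$ and $\widehat\Sigma$ be the sample moments of $\mathbf r_1,\dots,\mathbf r_T$. Write $(\widehat\theta_k,\widehat u_k)$ for the eigenpairs of $\widehat\Sigma$, in decreasing order. The subspace portfolio of Chen and Yuan (2016) is
$$\widehat{\mathbf w}_d=\frac1\gamma\sum_{k=1}^d\widehat\theta_k^{-1}\widehat u_k\widehat u_k^{\mathsf T}\widehat E .$$
When $N<T$, $\widehat{\mathbf w}_N$ is the sample mean-variance portfolio. One period later the same rule is applied to $\mathbf r_2,\dots,\mathbf r_{T+1}$ and gives $\widehat{\mathbf w}_d'$. We use their measure of rebalancing cost,
$$\operatorname{Turnover}(d)=\|\widehat{\mathbf w}_d'-\widehat{\mathbf w}_d\|_1 .$$

It is instructive to see informally why $d$ matters. Replacing one observation couples two noise eigenvectors with strength of order $1/T$, and rotates them by this amount divided by the distance between their eigenvalues. A rotation between two retained neighbors barely changes the portfolio. A rotation across the cut changes it fully.

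Near the $p$th noise eigenvalue the spacing is $T^{-2/3}p^{-1/3}$, so the angle is about $(p/T)^{1/3}$. When $p$ is of order $T$, the pair $(j,k)$ rotates by about $1/|j-k|$, and $\sum_{j\le d<k}(j-k)^{-2}$ is of order $\log T$. When $d=N$ there is no cut. Neighboring angles are not small in the bulk, so our proof there cannot follow this perturbation argument.

## 3 Econometric Properties

Throughout, $T\to\infty$ with $N/T\to c\in(0,\infty)\setminus\{1\}$. We write $n=\min(N,T)$, and $d=d_T$ is deterministic. The model is a Gaussian version of that of Chamberlain and Rothschild (1983).

**Assumption A (Factor Model)** The returns are i.i.d. $\mathcal N(E,\Sigma)$ with
$$E=\boldsymbol\alpha+B\boldsymbol\mu_f,\qquad \Sigma=B\Sigma_fB^{\mathsf T}+\Sigma_\varepsilon .$$
The number of factors $K\ge1$, the premia $\boldsymbol\mu_f$ and the positive definite matrix $\Sigma_f$ are fixed. The matrix $B^{\mathsf T}B/N$ has a positive definite limit, $\|\boldsymbol\alpha\|$ is bounded, and the eigenvalues of $\Sigma_\varepsilon$ stay in a compact subset of $(0,\infty)$.

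Let $\theta_1\ge\dots\ge\theta_N$ be the eigenvalues of $\Sigma$. The first $K$ are of order $N$ and the rest are of order one. Obtain $\Sigma_0$ from $\Sigma$ by replacing $\theta_1,\dots,\theta_K$ with $\theta_{K+1}$. For $\operatorname{Im}z>0$, let $m(z)$ be the solution in the upper half-plane of the Marchenko–Pastur equation
$$\frac1m=-z+\frac1T\operatorname{tr}\{\Sigma_0(I+m\Sigma_0)^{-1}\}.\tag{1}$$
Extend $m$ to $(0,\infty)$ by continuity. Then $\varrho=\pi^{-1}\operatorname{Im}m$ is the approximate density of the noise eigenvalues, and has mass $n/T$. Define its quantiles $\xi_k$ by $\int_{\xi_k}^\infty\varrho=(k-1/2)/T$.

**Assumption B (Regular Spectrum)** The support of $\varrho$ is a single interval $[\lambda_-,\lambda_+]$. The quantities $\lambda_-$, $\lambda_+-\lambda_-$ and $\min_{k>K}|m(\lambda_\pm)+\theta_k^{-1}|$ are bounded away from zero. For each fixed $\tau>0$, so is $\varrho$ on $[\lambda_-+\tau,\lambda_+-\tau]$.

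This is the one-interval case of Definition 2.7 of Knowles and Yin (2017). It holds when $\Sigma_\varepsilon=\sigma^2I$. It also holds when the eigenvalues of $\Sigma_\varepsilon$ lie in a fixed interval and have a limiting density bounded above and below on that interval. See their Examples 2.8 and 2.9. The second case includes the uniformly distributed residual variances simulated by Chen and Yuan (2016).

We begin with three benchmarks.

**Proposition 1.** *Under Assumptions A and B:*

*(i) $\operatorname{Turnover}(K)=O_p(T^{-1})$.*

*(ii) If $c<1$, then $\operatorname{Turnover}(N)=O_p(1)$.*

*(iii) If $K\le d=o(T)$, then $(\widehat{\mathbf w}_d-\widehat{\mathbf w}_K)^{\mathsf T}\Sigma(\widehat{\mathbf w}_d-\widehat{\mathbf w}_K)\to_p0$. If also $\boldsymbol\alpha=0$ and $\boldsymbol\mu_f\ne0$, then $s(\widehat{\mathbf w}_d)-s(\mathbf w_{\rm mv})\to_p0$.*

Parts (i) and (iii) support the two experimental findings of Chen and Yuan (2016). The next result shows that the rate in (i) is lost as soon as $d$ exceeds $K$.

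**Theorem 1.** *Under Assumptions A and B, let $1\le d-K\le T^{1-\delta}$ for a fixed $\delta>0$. For every $\epsilon>0$, with probability tending to one,*
$$T^{-\epsilon}\Big(\frac{d-K}T\Big)^{1/3}\le\operatorname{Turnover}(d)\le T^{\epsilon}\Big(\frac{d-K}T\Big)^{1/3}.$$

Our main result gives the exact asymptotics once the cut enters the bulk of the spectrum.

**Theorem 2.** *Under Assumptions A and B, let $d/n\to\rho\in(0,1)$. Put $\xi=\xi_d$, $m=m(\xi)$,*
$$W=\Sigma\{(\Sigma+m^{-1}I)(\Sigma+\bar m^{-1}I)\}^{-1},$$
*and*
$$C_d=\frac1\gamma\sqrt{\frac8\pi}\;\frac{\varrho(\xi)}{\xi^2|m|^3}\,(1+E^{\mathsf T}WE)^{1/2}\;\frac1T\sum_{j=1}^NW_{jj}^{1/2}.\tag{2}$$
*Then $C_d$ is bounded away from zero and infinity, and*
$$\frac{\operatorname{Turnover}(d)}{C_d\sqrt{\log T}}\to_p1 .$$

For each fixed $\rho$, turnover diverges in probability. By a diagonal argument it still does so if $\rho$ decreases to zero slowly enough. Proposition 1 then gives the following.

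**Corollary 3.** *Under Assumptions A and B, let $c<1$, $\boldsymbol\alpha=0$ and $\boldsymbol\mu_f\neq0$. There is a sequence $d=o(T)$ for which*
$$s(\widehat{\mathbf w}_d)-s(\mathbf w_{\rm mv})\to_p0\qquad\text{and}\qquad\frac{\operatorname{Turnover}(d)}{\operatorname{Turnover}(N)}\to_p\infty .$$

## 4 An Illustration and a Remedy

### 4.1 Homoskedastic Noise

Suppose that $\boldsymbol\alpha=0$ and $\Sigma_\varepsilon=\sigma^2I$. Write $x=\xi/\sigma^2$ and $x_\pm=(1\pm\sqrt{N/T})^2$. Equation (1) is then quadratic, and gives
$$|m|^2=\frac1{\sigma^4x},\qquad\varrho(\xi)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\sigma^2x}.$$
The matrix $W$ equals $T/(N\sigma^2)$ times the identity on the orthogonal complement of the loadings. On their span, which contains $E$, it equals $\{1+O(1/N)\}\Sigma^{-1}$. Hence
$$C_d=\frac{1+o(1)}{\gamma\sigma}\left[\frac{2c\,\{1+s^2(\mathbf w_{\rm mv})\}\,(x_+-x)(x-x_-)}{\pi^3x^3}\right]^{1/2}.$$
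The constant vanishes at both ends of the spectrum. This agrees with the lower turnover of the two extreme rules, $d=K$ and $d=N$.

### 4.2 Tapering the Cut

For $\xi,h>0$ define
$$f_{\xi,h}(t)=\frac1{\pi t}\Big\{\arctan\frac\xi h+\arctan\frac{t-\xi}h\Big\},\qquad t\ge0,\tag{3}$$
by continuity at $t=0$. As $h\downarrow0$ this tends, for $t\ne\xi$, to $f_{\xi,0}(t)=t^{-1}1\{t>\xi\}$. The portfolio
$$\widehat{\mathbf w}_{d,h}=\gamma^{-1}f_{\xi_d,h}(\widehat\Sigma)\widehat E$$
is therefore a version of $\widehat{\mathbf w}_d$ that phases components out over a spectral width $h$.

**Theorem 4.** *Assume the conditions of Theorem 2. For fixed $h>0$, the turnover of $\widehat{\mathbf w}_{d,h}$ is $O_p(1)$. For $h=T^{-\beta}$ with fixed $\beta\in(0,1)$, it is $(1+o_p(1))\,C_d\sqrt{\beta\log T}$, and*
$$(\widehat{\mathbf w}_{d,h}-\widehat{\mathbf w}_d)^{\mathsf T}\Sigma(\widehat{\mathbf w}_{d,h}-\widehat{\mathbf w}_d)\to_p0 .$$

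Thus a taper can remove all but an arbitrarily small fraction of the trading, with no asymptotic effect on returns.

## 5 Conclusions and Discussions

In the Gaussian factor markets considered here, the low turnover of a subspace portfolio comes from the spectral gap at which it is cut. Low dimension alone does not secure it. This gives a reason to estimate $K$ consistently, for example as in Bai and Ng (2002), even when the Sharpe ratio would tolerate a generous choice. An investor who retains a fixed fraction of the components can reduce trading substantially by tapering them.

The results are asymptotic, and $\sqrt{\log T}$ grows slowly. They do not say at what market size the subspace portfolio overtakes the sample portfolio. Theorem 1 identifies an exponent but not a constant. The proofs use normality, and the turnover measure ignores the drift of weights caused by price changes.

## Appendix A – Auxiliary Results

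We set $\gamma=1$, and write $C$ and $c_0$ for positive constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-D})$ for every $D$. We write $X\prec X'$ if $|X|\le T^\epsilon X'$ w.o.p. for every $\epsilon>0$.

Such bounds survive polynomially many unions. By a net argument they hold simultaneously in the spectral parameter $z$, wherever $z$ stays at least a fixed power of $1/T$ away from the spectrum. In the lower half-plane we put $m(\bar z)=\overline{m(z)}$.

### A.1 – Both windows from one sample

Let $\bar{\mathbf r}$ and $A$ be the sample mean and covariance of all $T+1$ returns. Each window arises by deleting one observation $\mathbf r_t$. For window $i\in\{1,2\}$ put $x_i=\sqrt{T+1}\,(\mathbf r_t-\bar{\mathbf r})/T$ and $A_i=A-x_ix_i^{\mathsf T}$. The sample moments of that window are $\bar{\mathbf r}-x_i/\sqrt{T+1}$ and $TA_i/(T-1)$. Since $x_i\sim\mathcal N(0,\Sigma/T)$, we have $\|x_i\|=O_p(1)$.

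Let $(\lambda_k,u_k)$ be the ordered eigenpairs of $A$, and $(\lambda_k',u_k')$ those of $A_i$. They interlace: $\lambda_{k+1}\le\lambda_k'\le\lambda_k$. Put $F=\sum_{k\le d}\lambda_k^{-1}u_ku_k^{\mathsf T}$, and define $F_i$ from $A_i$ in the same way. Then
$$\operatorname{Turnover}(d)=\frac{T-1}T\Big\|(F_2-F_1)\bar{\mathbf r}-\frac{F_2x_2-F_1x_1}{\sqrt{T+1}}\Big\|_1.\tag{4}$$

An orthogonal transformation in time gives $A=YY^{\mathsf T}$, where $Y$ has $T$ independent $\mathcal N(0,\Sigma/T)$ columns and is independent of $\bar{\mathbf r}$. The $x_i$ are the images under $Y$ of two fixed unit vectors with inner product $-1/T$. The law of $Y$ is invariant under right rotations. Therefore, giving the $u_k$ independent random signs,
$$x_i=\sum_{k\le n}\lambda_k^{1/2}v_{ik}u_k,$$
where $(v_1,v_2)$ is a uniformly distributed pair of unit vectors in $\mathbb R^T$ with inner product $-1/T$.

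Write $\Lambda=(\lambda_k)_{k\le n}$ and $U=(u_k)_{k\le n}$. The three objects $(\Lambda,U)$, $\bar{\mathbf r}$ and $(v_1,v_2)$ are independent. With respect to Lebesgue and Haar measure, $(\Lambda,U)$ has density proportional to
$$\prod_{k\le n}\lambda_k^{(|N-T|-1)/2}e^{-T\lambda_kq_k/2}\prod_{j<k\le n}|\lambda_j-\lambda_k|,\qquad q_k=u_k^{\mathsf T}\Sigma^{-1}u_k .\tag{5}$$
See Muirhead (1982), and Uhlig (1994) for $N>T$.

If a vector $a$ and a matrix $M$ are functions of $(A,\bar{\mathbf r})$, concentration on the sphere gives
$$x_i^{\mathsf T}a\prec\frac{\|A^{1/2}a\|}{\sqrt T},\qquad\|Mx_i\|\prec\frac{\|MA^{1/2}\|_{\rm F}}{\sqrt T},\qquad x_i^{\mathsf T}Mx_i-\frac{\operatorname{tr}AM}T\prec\frac{\|A^{1/2}MA^{1/2}\|_{\rm F}}T.\tag{6}$$

Finally, let $G=(A-z)^{-1}$, $G_i=(A_i-z)^{-1}$ and $b_i(z)=1-x_i^{\mathsf T}Gx_i=\det(A_i-z)/\det(A-z)$. We will use the identities
$$G_i-G=G_ix_ix_i^{\mathsf T}G=\frac{Gx_ix_i^{\mathsf T}G}{b_i},\qquad\frac1{b_i}=1+x_i^{\mathsf T}G_ix_i,\tag{7}$$
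and
$$f_{\xi,h}(t)=\frac1{2\pi}\int_{|\eta|>h}\frac{d\eta}{z(t-z)},\qquad z=\xi+\mathrm i\eta.\tag{8}$$
The latter follows by partial fractions. From (3) and (8),
$$|f_{\xi,h}(t)|\le\frac2\xi,\qquad|f_{\xi,h}(t)-f_{\xi,0}(t)|\le\frac h{\pi\xi|t-\xi|}.\tag{9}$$

### A.2 – The local law

Fix $\tau>0$, and let $\mathcal D$ be the set of $z=t+\mathrm i\eta$ with $\lambda_-/2\le t\le2\lambda_+$ and $T^{-1+\tau}\le\eta\le2$. Put
$$\Psi=\Big(\frac{\operatorname{Im}m}{T\eta}\Big)^{1/2}+\frac1{T\eta}.$$
Write $Y=\Sigma^{1/2}Z$ and $A_0=\Sigma_0^{1/2}ZZ^{\mathsf T}\Sigma_0^{1/2}$. We use the following results of Knowles and Yin (2017, Theorems 3.6 and 3.12, Lemma 4.10 and Appendix A), valid under Assumption B.

- On its support, $\varrho(t)\asymp\{(\lambda_+-t)(t-\lambda_-)\}^{1/2}$. On $\mathcal D$, we have $|m|\asymp1$, $\|(I+m\Sigma_0)^{-1}\|\le C$ and $\operatorname{Im}m\le C(|t-\lambda_+|+\eta)^{1/2}$.
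- Uniformly over $z\in\mathcal D$ and deterministic unit vectors $a,a'$, we have $a^{\mathsf T}\{z(A_0-z)^{-1}+(I+m\Sigma_0)^{-1}\}a'\prec\Psi$.
- For $k\le n$, we have $\lambda_k(A_0)-\xi_k\prec T^{-2/3}\min(k,n+1-k)^{-1/3}$.

We transfer these to $A$. Call a vector $a$ *admissible* if it is independent of $Y$ and $\|\Sigma^{-1/2}a\|\le C$ w.o.p. Bounded deterministic vectors, the columns of $B\Sigma_f^{1/2}$, $E$ and $\bar{\mathbf r}$ are admissible.

**Lemma 1.** *For admissible $a,a'$ and $z\in\mathcal D$,*
$$z\,a^{\mathsf T}Ga'+a^{\mathsf T}(I+m\Sigma)^{-1}a'\prec\Psi,\qquad\|\Sigma(I+m\Sigma)^{-1}\|\le C.\tag{10}$$
*Moreover $\lambda_1,\dots,\lambda_K\asymp T$ w.o.p., and for $1\le k\le n-K$,*
$$\lambda_{K+k}-\xi_k\prec T^{-2/3}\min(k,n+1-k)^{-1/3}.\tag{11}$$

*Proof.* Put $R=\Sigma^{1/2}G\Sigma^{1/2}=(ZZ^{\mathsf T}-z\Sigma^{-1})^{-1}$ and $\Pi=-z^{-1}(mI+\Sigma^{-1})^{-1}$. Define $R_0$ and $\Pi_0$ likewise from $\Sigma_0$. Write $\Sigma_0^{-1}-\Sigma^{-1}=PDP^{\mathsf T}$, where $P$ holds the $K$ leading eigenvectors of $\Sigma$ and $D=\operatorname{diag}(\theta_{K+1}^{-1}-\theta_k^{-1})$. The Woodbury identity gives
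$$R=R_0-R_0P\{(zD)^{-1}+P^{\mathsf T}R_0P\}^{-1}P^{\mathsf T}R_0,$$
and the same relation holds between $\Pi$ and $\Pi_0$.

The matrix $(zD)^{-1}+P^{\mathsf T}\Pi_0P$ is diagonal, with entries $(m+\theta_k^{-1})/\{zD_{kk}(m+\theta_{K+1}^{-1})\}$. These are bounded away from zero, because $|m|\asymp1$ and $\theta_k\to\infty$. Hence $\Pi$ is bounded, and the bound on bilinear forms of $R_0-\Pi_0$ passes to $R-\Pi$. This is (10).

The matrix $Z^{\mathsf T}(\Sigma-\Sigma_0)Z$ is positive semidefinite of rank at most $K$. So $\lambda_{K+k}(A_0)\le\lambda_{K+k}\le\lambda_k(A_0)$, which gives (11). Finally, w.o.p., $\lambda_1\le\theta_1\|Z\|^2\le CT$ and $\lambda_K\ge\lambda_{\min}(P^{\mathsf T}AP)\ge\theta_K/2$. ∎

We record three consequences, for admissible $a$ and $z\in\mathcal D$:
$$\|A^{1/2}Ga\|^2=\frac{\operatorname{Im}(z\,a^{\mathsf T}Ga)}\eta\prec\frac{(|t-\lambda_+|+\eta)^{1/2}}\eta+\frac1{T\eta^2},\tag{12}$$
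$$b_i(z)+zm(z)\prec(T\eta)^{-1/2},\tag{13}$$
$$|a^{\mathsf T}Ga|\le C\quad\text{and}\quad a^{\mathsf T}(A+I)^{-1}a\le C\qquad\text{w.o.p.}\tag{14}$$

For (12), take imaginary parts in (10) and use $\Psi\le\operatorname{Im}m+2/(T\eta)$. For (13), note that $AG=I+zG$. Then (1) and (10) give $T^{-1}\operatorname{tr}AG-1-zm\prec\Psi$ and $\|AG\|_{\rm F}^2\prec T/\eta$, and (6) applies. The first bound in (14) is immediate from (10). For the second, take $z=\lambda_++\mathrm i$. Then $(1+\lambda)^{-1}\le C(1+\lambda)/|\lambda-z|^2$ for $\lambda\ge0$, and the right side is a linear combination, with bounded coefficients, of the real and imaginary parts of $(\lambda-z)^{-1}$.

### A.3 – The gap at the cut

Write $p=d-K$, $\kappa=(p/T)^{2/3}$ and $\omega=\kappa/p$. Then $\lambda_+-\xi_p\asymp\kappa$, $\omega\ge1/T$ and $T\omega\sqrt\kappa=1$.

**Lemma 2.** *If $1\le p\le(1-\tau)n$ for a fixed $\tau>0$, then $\mathbb P(\lambda_d-\lambda_{d+1}\le T^{-\epsilon}\omega)\to0$ for every $\epsilon\in(0,1)$.*

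The proof pairs opposite shifts so that linear terms cancel, a device familiar from Pfister (1981).

*Proof.* Put $g=T^{-\epsilon}\omega$, $\nu=T^{\epsilon/10}$, $L=\nu^{1/2}\omega$ and $\ell=L/\nu$. Let $J$ and $2J$ be the intervals of radius $L$ and $2L$ about $\xi_p$. By (11), $\lambda_d\in J$ and $\lambda_n\ge\lambda_-/2$ w.o.p. Summing (12) over the coordinate vectors at $z=\xi_p+\mathrm iL$ shows that the sum below is $\prec\nu^{3/4}$. So w.o.p.
$$\sum_{k\le n}\frac{L^2}{(\lambda_k-\xi_p)^2+L^2}\le\frac\nu5.\tag{15}$$
A configuration satisfying (15) has at most $\nu$ points in $2J$. Its remaining points satisfy $\sum(\lambda_k-t)^{-2}\le\nu/L^2$ for all $t\in J$.

Label the eigenpairs in random order, and condition on $U$ and on all eigenvalues $a_j$ but one. By (5), the remaining eigenvalue has a density of the form
$$\phi(t)\propto t^{(|N-T|-1)/2}e^{-bt}\prod_j|t-a_j|.$$
Suppose the $a_j$ satisfy (15). Call $t\in J$ *bad* if $0<\min_j|t-a_j|\le g$. For bad $t$, $|y|\le\ell$ and large $T$,
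$$\frac{\phi(t+y)\phi(t-y)}{\phi(t)^2}\ge\frac{|Q(y)|}2,\qquad Q(y)=\prod_{a_j\in2J}\Big\{1-\frac{y^2}{(t-a_j)^2}\Big\},$$
because the omitted factors multiply to at least $1-CT\ell^2-\nu\ell^2/L^2$, which tends to one.

The polynomial $Q$ has degree at most $2\nu$, and $|Q''(0)|\ge2/g^2$. Markov's inequality for polynomials states that $\|Q'\|_\infty\le(2\nu)^2\|Q\|_\infty/\ell$ on $[-\ell,\ell]$. Applied twice, it gives $\|Q\|_\infty\ge\ell^2/(8\nu^4g^2)$. Applied once, it shows that $|Q|\ge\|Q\|_\infty/2$ on an interval of length $\ell/(8\nu^2)$. Therefore
$$\int_{t-\ell}^{t+\ell}\phi\ \ge\int_{-\ell}^\ell\{\phi(t+y)\phi(t-y)\}^{1/2}dy\ \ge\ \frac{c_0\ell^2}{\nu^4g}\,\phi(t).$$
Integrating over bad $t$ gives $\int_{\rm bad}\phi\le C\nu^4(g/\ell)\int_{2J}\phi$.

Now take expectations and sum over the labels. Condition (15) is inherited by subconfigurations. Also, if all eigenvalues but one satisfy it, at most $\nu+1$ lie in $2J$. Hence the probability that (15) holds and some eigenvalue is bad is at most $C\nu^5g/\ell\le C\nu^6T^{-\epsilon}\to0$. ∎

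## Appendix B – Proof of Proposition 1

(i) Use (8) with $h=0$ and $\xi=\lambda_K/2\asymp T$. With probability tending to one, each of $A$ and $A_i$ has $K$ eigenvalues above $3\lambda_K/4$, and the others are bounded. So $\|G\|$ and $\|G_i\|$ are at most $C/|z|$ on the line of integration. By (7),
$$\|F_i-F\|\le C\|x_i\|^2\int|z|^{-3}d\eta=O_p(T^{-2}).$$
Also $\|\bar{\mathbf r}\|=O_p(T^{1/2})$ and $\|F_i\|=O_p(T^{-1})$. The vector in (4) thus has Euclidean norm $O_p(T^{-3/2})$, and $\ell_1$ norm $O_p(T^{-1})$.

(ii) Use (7) at $z=0$. We have $b_i(0)=1-\sum_{k\le N}v_{ik}^2\to_p1-c$ and $\|A^{-1}\|=O_p(1)$. By (14), $x_i^{\mathsf T}A^{-1}\bar{\mathbf r}$ has conditional second moment $\bar{\mathbf r}^{\mathsf T}A^{-1}\bar{\mathbf r}/T=O_p(T^{-1})$. The vector in (4) therefore has Euclidean norm $O_p(T^{-1/2})$.

(iii) Applying (14) to the columns of $B\Sigma_f^{1/2}$ gives $\Sigma\preceq C(A+I)$ w.o.p. Also $A+I\preceq(1+\|x_1\|^2)(A_1+I)$. Using the eigenpairs of $A_1$, any portfolio $\mathbf w=\sum_l\psi_lu_l'u_l'^{\mathsf T}\widehat E$ thus satisfies
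$$\mathbf w^{\mathsf T}\Sigma\mathbf w\le O_p(1)\sum_l(1+\lambda_l')\psi_l^2(u_l'^{\mathsf T}\widehat E)^2,\qquad\text{and}\qquad\sum_l\frac{(u_l'^{\mathsf T}\widehat E)^2}{1+\lambda_l'}=O_p(1).\tag{16}$$
For $t\in[\lambda_-,\lambda_+]$ and fixed $\eta\in(0,1)$, (6) and (7) give $\bar{\mathbf r}^{\mathsf T}(G_1-G)\bar{\mathbf r}\to_p0$ at $t+\mathrm i\eta$. Hence, by (14),
$$\sum_{|\lambda_l'-t|\le\eta}(u_l'^{\mathsf T}\widehat E)^2\le4\eta\operatorname{Im}\bar{\mathbf r}^{\mathsf T}G_1\bar{\mathbf r}+\frac{2\|x_1\|^2}T\le C\eta+o_p(1).\tag{17}$$
When $d=o(T)$, the eigenvalues $\lambda'_{K+1},\dots,\lambda_d'$ are within $o_p(1)$ of $\lambda_+$. The first claim follows from (16) and (17) on letting $\eta\downarrow0$.

Since $s(\mathbf w_{\rm mv})$ is bounded, the mean return of $\widehat{\mathbf w}_d-\widehat{\mathbf w}_K$ vanishes as well. For $\boldsymbol\alpha=0$, Chen and Yuan (2016, Appendix C) show that $E^{\mathsf T}\widehat{\mathbf w}_K$ and $\widehat{\mathbf w}_K^{\mathsf T}\Sigma\widehat{\mathbf w}_K$ both converge in probability to $\boldsymbol\mu_f^{\mathsf T}\Sigma_f^{-1}\boldsymbol\mu_f$. This number is also an upper bound for $s^2(\mathbf w_{\rm mv})$, which gives the second claim. ∎

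## Appendix C – Proof of Theorem 1

Write $X\lesssim X'$ if $\mathbb P(|X|>T^\epsilon X')\to0$ for every $\epsilon>0$. We must show that $\sqrt\kappa\lesssim\operatorname{Turnover}(d)\lesssim\sqrt\kappa$. Note that $T^{-2/3}\le\kappa\le T^{-2\delta/3}$ and $\omega\ge T^{-1+\delta/3}$.

### C.1 – Upper bound

Let $\lambda_*=(\lambda_d+\lambda_{d+1})/2$, and let $\Gamma$ be the boundary of the rectangle $[\lambda_*,\lambda_{K+1}+\kappa]\times[-\kappa,\kappa]$. For $z=t+\mathrm i\eta\in\Gamma$ put $\tilde\eta=\omega+|\eta|$. By (11), $|z-\lambda_+|\lesssim\kappa$ on $\Gamma$, and
$$\oint_\Gamma|dz|\lesssim\kappa,\qquad\oint_\Gamma\frac{|dz|}{\tilde\eta}\lesssim1,\qquad\oint_\Gamma\frac{|dz|}{\tilde\eta^2}\lesssim\frac1\omega.$$

By Lemma 2, $\omega\lesssim\min_k|\lambda_k-z|$ uniformly on $\Gamma$. Hence $|\lambda_k-t-\mathrm i\tilde\eta|\lesssim|\lambda_k-z|$ for all $k$. Applying (12) at $t+\mathrm i\tilde\eta$, and then (6), we obtain
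$$\|Gx_i\|^2\lesssim\frac{\sqrt\kappa}{\tilde\eta},\qquad|x_i^{\mathsf T}Ga|^2\lesssim\frac{\sqrt\kappa}{T\tilde\eta}.\tag{18}$$
These bounds hold simultaneously for $z\in\Gamma$ and $a\in\{\bar{\mathbf r},e_1,\dots,e_N\}$, since every event used other than that of Lemma 2 has overwhelming probability.

We have $|db_i/dz|\le\|Gx_i\|^2$, so the oscillation of $b_i$ on $\Gamma$ is $\lesssim\sqrt\kappa$. Apply (13) at an upper corner $z_0$. With probability tending to one,
$$\frac1{zb_i(z)}=\chi_0+O(T^{-c_0})\ \text{ on }\Gamma,\qquad\chi_0=-\frac1{z_0^2m(z_0)},\qquad|\chi_0|\asymp1.\tag{19}$$

By the argument principle, $A_i$ has exactly $p$ eigenvalues inside $\Gamma$. It has exactly $K$ to the right of $\Gamma$, because $\lambda'_{K+1}\le\lambda_{K+1}$ and $\lambda'_K\ge\lambda_K-\|x_i\|^2$. So the part of $F_i$ that comes from the indices $K<k\le d$ is
$$F_i^\circ=-\frac1{2\pi\mathrm i}\oint_\Gamma G_i\,\frac{dz}z.$$
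Put $D=F_2^\circ-F_1^\circ$. From (7), (18), (19) and $G_ix_i=Gx_i/b_i$,
$$\|D\bar{\mathbf r}\|+\max_j\|De_j\|\lesssim\sqrt{\kappa/T},\qquad\|F_i^\circ x_i\|\lesssim\kappa^{3/4}.\tag{20}$$
By (4) and Proposition 1(i),
$$\operatorname{Turnover}(d)-\frac{T-1}T\|D\bar{\mathbf r}\|_1\lesssim\kappa^{3/4}+T^{-1}.$$
The right side is smaller than $\sqrt\kappa$ by a power of $T$. The upper bound now follows from (20).

### C.2 – Lower bound

By (19) and the residue at $\lambda_d$,
$$u_d^{\mathsf T}Du_{d+1}=-\chi_0\sqrt{\lambda_d\lambda_{d+1}}\;\frac{v_{2d}v_{2,d+1}-v_{1d}v_{1,d+1}}{\lambda_d-\lambda_{d+1}}+\mathcal R,$$
where $\mathcal R\lesssim T^{-1-c_0}\oint_\Gamma\tilde\eta^{-2}|dz|\lesssim T^{-c_0}\sqrt\kappa$.

The numerator, multiplied by $T$, converges in law to $\zeta_1\zeta_2-\zeta_3\zeta_4$ for independent standard normal variables $\zeta_k$. This law has no atom at zero. Also $\lambda_d-\lambda_{d+1}\lesssim\omega$ by (11). Thus $\sqrt\kappa=1/(T\omega)\lesssim\|D\|_{\rm F}$, and (20) gives
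$$\sqrt{\kappa T}\lesssim\frac{\|D\|_{\rm F}^2}{\max_j\|De_j\|}\le\sum_j\|De_j\|.$$

Given $Y$, the $j$th coordinate of $D\bar{\mathbf r}$ is normal with standard deviation $\sigma_j\ge c_0\|De_j\|/\sqrt T$. So $S=\sum_j\sigma_j$ satisfies $\sqrt\kappa\lesssim S$. For $y>0$ and $\sigma_j>0$, that coordinate has modulus below $2y\sigma_j$ with probability at most $2y$. By Markov's inequality, with probability at least $1-4y$ such coordinates account for at most half of $S$, and then $\|D\bar{\mathbf r}\|_1\ge yS$. Taking $y=1/\log T$ completes the proof. ∎

## Appendix D – Proof of Theorems 2 and 4

We first compute the turnover of the tapered rule. We then show that a taper only slightly wider than the eigenvalue spacing changes it little.

Since $\varrho$ is bounded and $\rho\in(0,1)$, there is a fixed $\tau\in(0,1/2)$ such that $\xi=\xi_d$ is at least $3\tau$ from $\lambda_\pm$. In the region $|t-\xi|\le2\tau$, $0\le\eta\le2$, we have $\operatorname{Im}m\asymp1$. In particular $W\preceq C\Sigma^{-1}$ and $\operatorname{tr}W\asymp N$, so $C_d\asymp1$.

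The function $m$ is also Lipschitz in this region. To see this, let $o_k$ be the eigenvalues of $m\Sigma_0(I+m\Sigma_0)^{-1}$. The imaginary part of (1) gives $T^{-1}\sum|o_k|^2\le1$, with equality when $\eta=0$. Hence $m^2\,dz/dm=1-T^{-1}\sum o_k^2$ has real part at least $2T^{-1}\sum(\operatorname{Im}o_k)^2\ge c_0$. The case of equality also shows that
$$T^{-1}\operatorname{tr}\Sigma W=1+O(T^{-1}).\tag{21}$$

### D.1 – Turnover with a taper

**Lemma 3.** *Let $\lambda_*$ be a function of $A$ with $\lambda_*-\xi\prec T^{-1}$. Put $f_h=f_{\lambda_*,h}$ and $\Delta=\{f_h(A_2)-f_h(A_1)\}\bar{\mathbf r}$. If $h\asymp1$, then $\|\Delta\|_1=O_p(1)$. If $h\asymp T^{-\beta}$ with $\beta\in(0,1)$, then $\|\Delta\|_1=(1+o_p(1))\,C_d\sqrt{\beta\log T}$.*

*Proof.* By (7) and (8), with $z=\lambda_*+\mathrm i\eta$,
$$\{f_h(A_i)-f_h(A)\}\bar{\mathbf r}=\frac1{2\pi}\int_{|\eta|>h}\frac{Gx_i\,(x_i^{\mathsf T}G\bar{\mathbf r})}{zb_i(z)}\,d\eta .$$
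Fix $h_1>0$. For $|\eta|\ge h_1$ we have $|1/b_i|\le1+\|x_i\|^2/h_1$ and $\|Gx_i\|\le\|x_i\|/|\eta|$. The conditional second moment of $x_i^{\mathsf T}G\bar{\mathbf r}$ is $\|A^{1/2}G\bar{\mathbf r}\|^2/T$. It decreases in $|\eta|$, and is $O_p(1/T)$ by (14) and the identity in (12). So this range contributes $O_p(T^{-1/2})$ in Euclidean norm and $O_p(1)$ in $\ell_1$ norm. This proves the first claim, and reduces the second to the range $h<|\eta|<1$.

*Reduction to Gaussian quadratic forms.* Construct $(v_1,v_2)$ from two independent $\mathcal N(0,I_T/T)$ vectors by the Gram–Schmidt process. Then $x_i=\sum_lc_{il}y_l$ with $c_{il}-1\{i=l\}\prec T^{-1/2}$, where $y_1,y_2$ are independent $\mathcal N(0,A/T)$ given $(A,\bar{\mathbf r})$.

By (6) and (12), $\|Gx_i\|\prec|\eta|^{-1/2}$ and $x_i^{\mathsf T}G\bar{\mathbf r}\prec(T|\eta|)^{-1/2}$, and the same bounds hold for $y_i$. In view of (13), we may replace $x_i$ by $y_i$, and $1/(zb_i)$ by $\chi(z)=-1/\{z^2m(z)\}$, at an $\ell_1$ cost $\prec(Th)^{-1/2}$. Conditionally on $(A,\bar{\mathbf r})$, the resulting vector has the law of $(X_j/T)_{j\le N}$, where
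$$X_j=\zeta_2^{\mathsf T}Q_j\zeta_2-\zeta_1^{\mathsf T}Q_j\zeta_1,\qquad Q_j=\frac1{2\pi}\int_{h<|\eta|<1}\chi(z)\,A^{1/2}Ge_j\,\bar{\mathbf r}^{\mathsf T}GA^{1/2}\,d\eta,$$
and $\zeta_1,\zeta_2$ are independent $\mathcal N(0,I_N)$. The $Q_j$ are real and the $X_j$ are centered.

*Covariances.* For $a,a'\in\{\bar{\mathbf r},e_1,\dots,e_N\}$ put $\varphi(z)=z\,a^{\mathsf T}G(z)a'$. With $z'=\lambda_*+\mathrm i\eta'$,
$$k_{aa'}(\eta,\eta'):=a^{\mathsf T}G(z)AG(z')a'=\frac{\varphi(z)-\varphi(z')}{z-z'}.$$
By (10) and the Lipschitz property of $m$, w.o.p.
$$\varphi(z)=-a^{\mathsf T}\{I+m(\xi)\Sigma\}^{-1}a'+O(|z-\xi|+T^{-c_0})$$
whenever $|\operatorname{Re}z-\xi|\le2\tau$ and $h/2\le\operatorname{Im}z\le2$. Define
$$H=-\operatorname{Im}\{I+m(\xi)\Sigma\}^{-1}=\frac{\pi\varrho(\xi)}{|m(\xi)|^2}\,W.$$
Then
$$k_{aa'}(\eta,\eta')=\frac{2\,a^{\mathsf T}Ha'\,1\{\eta\eta'<0\}+O(|\eta|+|\eta'|+T^{-c_0})}{|\eta|+|\eta'|}.\tag{22}$$
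If $\eta/\eta'\in[1/2,2]$, this follows from Cauchy's estimate for $\varphi'$ on discs of radius $\tau|\eta|$. In all other cases $|z-z'|\asymp|\eta|+|\eta'|$, and it follows by substitution.

The conditional covariance of $X_j$ and $X_l$ is
$$2\operatorname{tr}(Q_jQ_l^{\mathsf T}+Q_jQ_l)=\frac1{2\pi^2}\iint\chi(z)\chi(z')\,(k_{e_je_l}k_{\bar{\mathbf r}\bar{\mathbf r}}+k_{e_j\bar{\mathbf r}}k_{\bar{\mathbf r}e_l})\,d\eta\,d\eta'.$$
Put $\mathcal L=\log(1/h)$. Over $[h,1]^2$, the integral of $(\eta+\eta')^{-2}$ is $\mathcal L+O(1)$, and that of $(\eta+\eta')^{-1}$ is $O(1)$. Two of the four quadrants have $\eta\eta'<0$. So w.o.p., uniformly in $j$ and $l$,
$$\operatorname{Cov}(X_j,X_l)=\mathcal LV_{jl}+O(1),\qquad V=\frac4{\pi^2\xi^4|m(\xi)|^2}\{(\bar{\mathbf r}^{\mathsf T}H\bar{\mathbf r})H+H\bar{\mathbf r}\bar{\mathbf r}^{\mathsf T}H\},$$
with $\|V\|\le C$.

*Summing over assets.* By (22), the Gram kernel of the vectors $A^{1/2}G(z)a$, indexed by $\eta$, is bounded by $C/(|\eta|+|\eta'|)$. By Hilbert's inequality this kernel defines a bounded operator on $L^2$. Hence $\int|u^{\mathsf T}A^{1/2}Ga|^2d\eta\le C$ for every unit vector $u$, and the Cauchy–Schwarz inequality gives $\|Q_j\|\le C$.

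Any fixed linear combination of $X_j/\sqrt{\mathcal L}$ and $X_l/\sqrt{\mathcal L}$ is therefore a centered Gaussian quadratic form with bounded variance and with operator norm $O(\mathcal L^{-1/2})$. Its cumulants of order three and higher tend to zero. So these pairs are asymptotically normal with bounded fourth moments, uniformly in $j$ and $l$. For jointly normal variables, the covariance of the absolute values is at most the absolute covariance. Thus
$$\frac{\mathbb E|X_j|}{\sqrt{\mathcal L}}=\Big(\frac{2V_{jj}}\pi\Big)^{1/2}+o(1),\qquad\frac{\operatorname{Cov}(|X_j|,|X_l|)}{\mathcal L}\le|V_{jl}|+o(1).$$
Since $\sum_{j,l}|V_{jl}|\le CN^{3/2}$, Chebyshev's inequality gives
$$\frac{\|\Delta\|_1}{\sqrt{\mathcal L}}=\frac1T\sum_j\Big(\frac{2V_{jj}}\pi\Big)^{1/2}+o_p(1).$$
The rank-one part of $V$ changes the right side by at most $C\|H\bar{\mathbf r}\|_1/T=o_p(1)$. By (21), $\bar{\mathbf r}^{\mathsf T}W\bar{\mathbf r}=1+E^{\mathsf T}WE+o_p(1)$. The right side is therefore $C_d+o_p(1)$. ∎

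*Proof of Theorem 4.* With $y=(T-1)/T$ we have $f_{\xi,h}(t/y)=y\,f_{y\xi,yh}(t)$, so Lemma 3 applies with $\lambda_*=y\xi$. By (9), the change in the sample mean contributes $O_p(1)$ to turnover, as in (4). This proves the claims about turnover.

The portfolio $\widehat{\mathbf w}_{d,h}-\widehat{\mathbf w}_d$ has the form considered in (16), with bounded $\psi_l$. Fix $\eta>0$. By (9) and (11), $(1+\lambda_l')|\psi_l|\le Ch/\eta$ w.o.p. whenever $|\lambda_l'-\xi|>\eta$. The last claim follows from (16) and (17) on letting $T\to\infty$ and then $\eta\downarrow0$. ∎

### D.2 – Alignment of the sample mean with one eigenvector

Put $J=[\xi-\tau,\xi+\tau]$ and $\bar r_k=u_k^{\mathsf T}\bar{\mathbf r}$. The local law gives only $\bar r_k^2\prec1/T$, which is too weak when the main term is a logarithm. We remove the loss by exchanging eigenvectors in (5).

**Lemma 4.** *There is an event $\Omega$ of overwhelming probability, determined by $(A,\bar{\mathbf r})$, such that w.o.p.*
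$$\mathbb E(\bar r_k^2\,1_\Omega\mid\Lambda)\le C/T\qquad\text{for all }k\text{ with }\lambda_k\in J.$$

*Proof.* Let $P_{t,\eta}(\lambda)=\eta/\{(\lambda-t)^2+\eta^2\}$, with $|t-\xi|\le2\tau$. Apply (10) to the diagonal entries of $G$ and of $\Sigma^{-1/2}G\Sigma^{-1/2}$. For $T^{-0.95}\le\eta\le1$ and $\iota\in\{0,1\}$ this gives
$$\Big|\frac1T\sum_{j\le n}q_j^\iota P_{t,\eta}(\lambda_j)-\varrho_\iota(t)\Big|\le C\eta+\frac{T^{0.01}}{\sqrt{T\eta}}\qquad\text{w.o.p.}$$
Here $\varrho_\iota(t)=-(tT)^{-1}\operatorname{Im}\operatorname{tr}[\Sigma^{-\iota}\{I+m(t)\Sigma\}^{-1}]$ is Lipschitz and of order one. Put $q(t)=\varrho_1(t)/\varrho_0(t)$.

For $|\lambda-t|\ge\ell$ we have $P_{t,\eta}(\lambda)\le2(\eta/\ell)P_{t,\ell}(\lambda)$. The $q_j$ are bounded, so eigenvalues farther than $\ell$ from $t$ contribute $O(\eta/\ell)$ to either sum. Two facts follow, both w.o.p.

(a) Taking $\eta=T^{-1/2}$ and $\ell=T^{-1/4}$, some weighted average of the $q_j$ with $|\lambda_j-t|\le T^{-1/4}$ equals $q(t)+O(T^{-1/5})$.

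(b) Taking $\ell=T^{-0.9}$ and $\eta$ a small constant multiple of $\ell$, at least $c_0T^{0.1}$ eigenvalues lie within $T^{-0.9}$ of $t$.

Let $U^{jk}$ be $U$ with columns $j$ and $k$ exchanged, and put $S_{jk}=T(\lambda_j-\lambda_k)(q_j-q_k)/2$. By (5), for every function $\Phi\ge0$,
$$\mathbb E\{\Phi(U^{jk},\bar{\mathbf r})\mid\Lambda\}=\mathbb E\{\Phi(U,\bar{\mathbf r})e^{S_{jk}}\mid\Lambda\}.\tag{23}$$
With $\Phi=1$, Markov's inequality shows that w.o.p. $S_{jk}\le\log^2T$ for all $j,k$. In particular, $q_j\le q_k+T^{-1/2}$ whenever $\lambda_j\ge\lambda_k+T^{-1/4}$. Applying (a) at the two points $t=\lambda_k\pm2T^{-1/4}$ then bounds $q_k$ from both sides:
$$q_k=q(\lambda_k)+O(T^{-1/5})\qquad\text{whenever }|\lambda_k-\xi|\le3\tau/2 .$$

For $\lambda_k\in J$, let $\mathcal N_k=\{j:|\lambda_j-\lambda_k|\le T^{-0.9}\}$. The last display gives $|S_{jk}|\le CT^{-0.1}$ for $j\in\mathcal N_k$. Also, (14) gives $\sum_{j\in\mathcal N_k}\bar r_j^2\le CT^{-0.9}$. Let $\Omega$ be the event that both bounds hold for all such $k$.

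Taking $\Phi=\bar r_k^2$ in (23) yields $\mathbb E(\bar r_k^21_\Omega\mid\Lambda)\le2\,\mathbb E(\bar r_j^2\mid\Lambda)$ for $j\in\mathcal N_k$. Summing over $j$ and using (b),
$$c_0T^{0.1}\,\mathbb E(\bar r_k^21_\Omega\mid\Lambda)\le CT^{-0.9}+2\,\mathbb E(\|\bar{\mathbf r}\|^21_{\Omega^c}\mid\Lambda).$$
The last term is at most $T^{-1}$ w.o.p., by the Cauchy–Schwarz and Markov inequalities. ∎

### D.3 – Removing the taper

Fix $\epsilon\in(0,1/2)$. Put $h=T^{-1+\epsilon}$, $\lambda_*=(\lambda_d+\lambda_{d+1})/2$ and $f_h=f_{\lambda_*,h}$. By (11), $\lambda_*-\xi\prec T^{-1}$. For $i\in\{1,2\}$ let
$$D=\{F_i-f_h(A_i)\}-\{F-f_h(A)\}.$$
We show that, with $C$ independent of $\epsilon$,
$$\limsup_{T\to\infty}\mathbb P\big(\|D\bar{\mathbf r}\|_1>\epsilon^{1/4}\sqrt{\log T}\big)\le C\sqrt\epsilon.\tag{24}$$

*The Frobenius norm of $D$.* By Lemma 2 we may assume $\lambda_d-\lambda_{d+1}\ge T^{-1-\epsilon}$. Then (14) gives
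$$\sum_{k\le N}(\lambda_k-\lambda_*)^{-2}\le(1+4T^{4\epsilon})\sum_{k\le N}|\lambda_k-\lambda_*-\mathrm ih|^{-2}\le CT^{2+3\epsilon}.$$
By interlacing, the same bound holds for $\sum_{l\ne d}(\lambda_l'-\lambda_*)^{-2}$. Put $h_0=T^{-1-2\epsilon}$. By (9), both $F-f_{h_0}(A)$ and $F_i-f_{h_0}(A_i)$ have bounded Frobenius norm; the single term $l=d$ is bounded because $\lambda'_d\ge\lambda_-/2$.

What remains of $D$ is
$$(f_{h_0}-f_h)(A_i)-(f_{h_0}-f_h)(A)=\frac1{2\pi}\int_{h_0<|\eta|<h}(G_i-G)\frac{d\eta}z.$$
Its operator norm is bounded, by (9). Its trace norm is at most $C\log(h/h_0)$, because $G_i-G$ has rank one and norm at most $2/|\eta|$. The squared Frobenius norm is at most the product of these two norms. So, with probability tending to one,
$$\|D\|_{\rm F}^2\le C\epsilon\log T.\tag{25}$$

*The action of $D$ on the sample mean.* The matrix $D$ vanishes on the kernel of $A$, and its entries in the basis $(u_k)_{k\le n}$ depend only on $(\Lambda,v_i)$. Averaging over the random signs of the $u_k$,
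$$\mathbb E(\|D\bar{\mathbf r}\|^2\mid A,\bar{\mathbf r},v_i)=\sum_{k\le n}\bar r_k^2\,\|Du_k\|^2.\tag{26}$$
By Lemma 4 and the independence of $v_i$, w.o.p.
$$\mathbb E\Big(1_\Omega\sum_{\lambda_k\in J}\bar r_k^2\|Du_k\|^2\ \Big|\ \Lambda,v_i\Big)\le\frac CT\|D\|_{\rm F}^2.\tag{27}$$

Now let $\lambda_k\notin J$. Let $\psi_k$ and $\psi_l'$ be the eigenvalues of $F-f_h(A)$ on $u_k$ and of $F_i-f_h(A_i)$ on $u_l'$. We claim that, for all $l$,
$$|\psi_l'-\psi_k|\le C\,\frac{|\lambda_l'-\lambda_k|}{1+\lambda_k}.$$
If $|\lambda_l'-\xi|\le\tau/2$, the left side is bounded and $|\lambda_l'-\lambda_k|\ge c_0(1+\lambda_k)$. Otherwise both numbers are values of $f_0-f_h$, and (8) gives
$$\psi_l'-\psi_k=\frac{\lambda_k-\lambda_l'}{2\pi}\int_{|\eta|<h}\frac{d\eta}{z(\lambda_l'-z)(\lambda_k-z)},$$
which again proves the claim. Consequently
$$\|Du_k\|^2=\sum_l(\psi_l'-\psi_k)^2(u_l'^{\mathsf T}u_k)^2\le\frac{C\|(A_i-A)u_k\|^2}{(1+\lambda_k)^2}\le\frac{C\|x_i\|^2v_{ik}^2}{1+\lambda_k}.$$
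Since $\mathbb Ev_{ik}^2=1/T$, (14) shows that these indices contribute $O_p(1/T)$ to (26).

Combining this with (25) and (27), the expectation of $\|D\bar{\mathbf r}\|^2$ over an event of probability tending to one is at most $C\epsilon T^{-1}\log T$. As $\|D\bar{\mathbf r}\|_1^2\le N\|D\bar{\mathbf r}\|^2$, Markov's inequality gives (24).

*Conclusion.* The second term in (4) has $\ell_1$ norm $O_p(1)$, because $\|F_i\|=O_p(1)$. Apply Lemma 3 with $\beta=1-\epsilon$, and (24) for $i=1,2$. With probability at least $1-C\sqrt\epsilon-o(1)$,
$$\Big|\frac{\operatorname{Turnover}(d)}{\sqrt{\log T}}-C_d\sqrt{1-\epsilon}\Big|\le3\epsilon^{1/4}.$$
Letting $\epsilon\downarrow0$ proves Theorem 2. ∎
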